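# Data fusion using sources that share an unknown selection mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency theory for fusing weakly aligned data sources assumes that the weight functions are known up to finite-dimensional parameters and that some source is exactly aligned with the target. We determine how many sources are needed to dispense with both assumptions when the sources apply different thresholds to the same noisy score. The score, link function, thresholds and target distribution are all unknown. We assume a bounded continuous outcome, a score that increases with it, sufficient overlap, incommensurable thresholds, and a log-concave link satisfying a curvature condition that holds for the probit and fails for the logit. Four sources then identify the conditional outcome distribution up to a one-parameter exponential tilt, and three do not. Covariate data and one known mean can therefore replace the aligned source. Under smoothness conditions, we derive the efficiency bound with and without aligned outcomes. Without them, five sources make the bound finite for any given smooth parameter and almost all thresholds. Four sources do so for quantiles and average treatment effects, but not for every parameter. We construct an estimator that, for almost all thresholds, attains the bound whenever it is finite.

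## 1 Introduction

Data fusion sharpens inference about a target population by borrowing observations from other populations. A general efficiency theory is available when the sources share conditional distributions with the target (Li and Luedtke, 2023; Graham et al., 2024). Li, Gilbert, Duan and Luedtke (2023), hereafter LGDL, extended it to weakly aligned sources, whose conditional densities are reweighted versions of the target's. Their theory requires each weight function to have a known parametric form, and it requires at least one exactly aligned source. They observe that a source with a nonparametric weight function brings no gain, and they identify correct specification of the weights as their key assumption.

Related work retains part of this structure. Classical selection bias models use known or parametric weights (Vardi, 1985; Gilbert et al., 1999). For an exponential tilt with a known basis, Zhang and Chen (2023) show that a large auxiliary sample yields parametric efficiency; see also Chen (2026). Zhang and Chen (2022) estimate the basis consistently, using a sample from the target as well. Guan et al. (2025) calibrate an exponential tilt to aggregate data. For nonignorable missing data, Sun et al. (2018) obtain identification from an instrument under an additive response model, with a known logistic link and observed response rates.

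Can a fixed, small number of biased sources correct one another when no weight function is known? We answer this question for sources that differ in how selective they are. Source $s$ has weight $G\{t(z)-\beta_s\}$, as happens when a unit is recorded if a score $t(z)$ plus independent noise exceeds a threshold $\beta_s$. Both $t$ and $G$ are nonparametric, selection may depend on the outcome, and selection rates are not observed.

Our results concern a bounded continuous outcome and use the shape, overlap, curvature, incommensurability and smoothness conditions of Section 2. They give the exact number of sources needed:

| Sources | Conditional outcome distribution | Efficiency bound, given covariate data and one known mean |
|---|---|---|
| 3 | Not identified, even if the mean is known | Target not identified |
| 4 | Identified up to one exponential tilt | Finite for gradients of bounded variation and almost all thresholds; infinite for some parameter |
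| 5 or more | Identified up to one exponential tilt | Finite for any given smooth parameter and almost all thresholds |

With four sources, a one-parameter weak alignment model thus becomes a conclusion instead of an assumption. If aligned data exist but are scarce, the efficiency bound tends to that of an analyst who is told this one-parameter model. For almost all thresholds, a single construction gives efficient estimators with or without aligned outcomes.

Several ingredients have precedents. When the score is known, the tilt ambiguity is familiar from fishing-gear selectivity (Millar, 1995) and age–period–cohort models (Holford, 1983). The configuration in our main lemma is the double cancellation figure of additive measurement theory (Luce and Tukey, 1964). The count of five uses an argument of Meisters and Schmidt (1972), who showed that three first differences, but not two, suffice to represent every mean-zero square-integrable function on the circle. The estimator follows the minimax linear approach (Donoho, 1994; Hirshberg and Wager, 2021). Its analysis passes from linear to nonlinear stability as in Stefanov and Uhlmann (2009).

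## 2 Notations and Assumptions

Let $Z=(X,Y)$ with $Y\in[0,1]$. The covariate $X$ takes values in a finite union of copies of $[0,1]^{d-1}$, so it may include a treatment indicator or be absent. The base measure $dx$ has total mass one. The target distribution $Q$ has density $q$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$. Expectations without a subscript are under $Q$.

Source $s\in[k]=\{1,\dots,k\}$ has distribution $P_s$ and density $p_s$. Its covariate distribution may differ from the target's, and

$$
p_s(y\mid x)\;\propto\;G\{t(x,y)-\beta_s\}\,q(y\mid x). \tag{1}
$$

Write $g=\log G$, and let $U$ be the smallest interval containing all values of $t-\beta_s$.

**Condition 1** *(Shared selection mechanism).*

- **1a** *(Distinct thresholds)* Equation (1) holds with distinct $\beta_1,\dots,\beta_k$.
- **1b** *(Shape)* All densities are positive and continuous. The score $t$ is continuous and strictly increasing in $y$. The function $g$ is $C^2$ with $g''<0$ on $U$.
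- **1c** *(Overlap)* $\inf_x t(x,1)-\sup_x t(x,0)\ge 2(\max_s\beta_s-\min_s\beta_s)$.

Affine changes of $t$ and $\beta$ can be absorbed into $G$. We therefore normalize $\min_s\beta_s=0$, $\max_s\beta_s=1$ and $t(x_0,0)=0$ at a fixed $x_0$. For notation, we label the true thresholds $0=\beta_1<\dots<\beta_k=1$.

**Condition 2** *(Curvature).* The function $g$ is $C^4$, and $\kappa=(\log|g''|)''/g''$ is strictly monotone on $U$.

**Condition 3** *(Incommensurable thresholds).* At least one normalized threshold is irrational.

Conditions 2 and 3 are required only of the truth, not of competing representations.

**Example 2.1. Probit selection.** Suppose that telescope $s$ detects an object when $t(Z)+\text{noise}>\beta_s$. If the noise is Gaussian, then $G$ is a normal distribution function, and Condition 2 holds on the whole line (Appendix F). The analyst need not know that the noise is Gaussian.

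**Example 2.2. Logistic selection.** For $G(u)=1/(1+e^{-u})$, the function $\kappa$ is constant and identification fails. Before normalization and for small $\xi>0$, set $\tilde t=\log(e^t+\xi)$ and $\tilde\beta_s=\log(e^{\beta_s}-\xi)$. Then $G(\tilde t-\tilde\beta_s)=(1+\xi e^{-t})\,G(t-\beta_s)$. No number of sources distinguishes $q(y\mid x)$ from a density proportional to $q(y\mid x)/(1+\xi e^{-t})$. Condition 2 therefore cannot simply be omitted.

For the efficiency theory, fix an integer $\alpha\ge 2d+3$ and constants $L$ and $M$. Let $\Theta$ consist of all normalized $\theta=(q,t,g,\beta,p_1,\dots,p_k)$ that satisfy Condition 1 and the following bounds:

- $\log q$, $\log p_s$, $t$ and $g$ have $C^\alpha$ norm at most $M$, with $g$ defined on $[-L-1,L]$;
- $|t|\le L$, $\partial_yt\ge 1/M$ and $g''\le-1/M$;
- the thresholds, in any order, are at least $1/M$ apart.

**Condition 4** *(Smoothness).*

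- **4a** The true $\theta$ lies in $\Theta$ and satisfies these bounds and Condition 1c strictly.
- **4b** The parameter $\psi$ has a gradient $D\in L_0^2(Q)$ such that $\psi(\tilde Q)-\psi(Q)=E_{\tilde Q}D+O(\|\tilde q-q\|_\infty^2)$ over $\Theta$.

Means of square-integrable functions, quantiles of $Y$ and the average treatment effect all satisfy Condition 4b.

We observe independent samples of sizes $n_s$ from the $P_s$, with $N=\sum_{s=1}^kn_s$ and $n_s/N\to\lambda_s>0$. A further sample, indexed by $s=0$, has size $n_0=n$ with $N/n\to\rho$. It comes from one of two designs.

- **Design A.** Sample 0 consists of draws of $(X,Y)$ from $Q$.
- **Design B.** Sample 0 consists of draws of $X$ from $Q$, and the mean $\mu=E(Y)$ is known. No aligned outcome is observed. Without covariates, sample 0 is vacuous and we take $n=N$.

## 3 Methods

We first determine what the sources identify, then derive the efficiency bounds, and finally construct an estimator. All proofs are in the Appendix.

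For $a\in\mathbb R$, let $Q_a$ have the covariate distribution of $Q$ and conditional density $q_a(y\mid x)\propto e^{a\,t(x,y)}q(y\mid x)$. Replacing $Q$ by $Q_a$ and $G(u)$ by $e^{-au}G(u)$ leaves every source unchanged. To show that this is the only ambiguity, we evaluate source $s$ at score $v-\beta_r$ and source $r$ at score $v-\beta_s$. Both evaluations involve the same unknown value $G(v-\beta_r-\beta_s)$, which cancels. The following lemma says that the resulting relations determine the scale of the score.

**Lemma 1** *(Four-point rigidity).* Suppose that $g''<0$ and Condition 2 holds. Let $a_1<\dots<a_4$ and $b_1<\dots<b_4$.

(a) Suppose that all sums $a_r+b_s$ lie in $U$ and that $g(a_r+b_s)-g(a_s+b_r)=H_r-H_s$ for some numbers $H_r$ and all $r,s$. Then $a_r-b_r$ does not depend on $r$.

(b) Suppose that all sums $b_r+b_s$ lie in $U$ and that $H_r-H_s+g'(b_r+b_s)(T_r-T_s)=0$ for all $r,s$. Then neither $H_r$ nor $T_r$ depends on $r$.

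**Theorem 2** *(Identification requires exactly four sources).*

(a) Let $k\ge4$ and suppose that Conditions 1–3 hold. Any normalized $(\tilde q,\tilde t,\tilde G,\tilde\beta)$ that satisfies Condition 1 and generates the same source distributions has $\tilde t=t$, $\tilde\beta=\beta$ and $\tilde q(y\mid x)=q_a(y\mid x)$ for some $a$. In particular, the sources, the target covariate distribution and $E(Y)$ identify $Q$.

(b) Let $k=3$ and suppose that Conditions 1 and 4a hold. There is a representation satisfying Condition 1 with the same source distributions, target covariate distribution and target mean, but with $\tilde Q\ne Q$.

We turn to efficiency. Equation (1) can be written as $\log p_s=\log q+g(t-\beta_s)+\log m_s(x)$ for a function $m_s$. Perturb $\log q$, $t$, $g$, $\beta$ and $\log m_s$ in directions $h$, $\tau$, $\gamma$, $b$ and $c_s$, where $b_1=b_k=0$. Up to centering, the score of source $s$ is

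$$
e_s=h+\gamma(t-\beta_s)+g'(t-\beta_s)(\tau-b_s)+c_s(x). \tag{2}
$$

The information that the sources carry about $h$ is the quadratic form

$$
\mathcal E(h)=\inf_{\tau,\gamma,b,c}\ \sum_{s=1}^k\lambda_s\,E_{P_s}(e_s^2).
$$

Smooth directions generate submodels of $\Theta$ and are dense among square-integrable directions. The efficiency bounds on the $\sqrt n$ scale are therefore

$$
\begin{aligned}
V_A(\rho)&=\sup_{h\in L_0^2(Q)}\big\{2\langle D,h\rangle-\|h\|^2-\rho\,\mathcal E(h)\big\},\\
V_B(\rho)&=\sup_{h\in L_0^2(Q):\,\langle Y,h\rangle=0}\big\{2\langle D,h\rangle-\|E(h\mid X)\|^2-\rho\,\mathcal E(h)\big\}.
\end{aligned}\tag{3}
$$

By the convolution and local minimax theorems (van der Vaart and Wellner, 1996, Section 3.11), no regular estimator has a smaller asymptotic variance. An infinite bound rules out locally uniform $\sqrt n$-consistency.

Let $\mathcal N$ be the space of mean-zero functions of the form $e(X)+a\,t(Z)$, let $\Pi$ be the projection onto it, and put $R=D-\Pi D$. An analyst who is told the family $\{q_a(y\mid x)\}$, and must estimate only $a$ and the covariate distribution, faces the bound

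$$
V_{\rm tilt}=\|\Pi D\|^2=\operatorname{var}\{E(D\mid X)\}+\frac{\{E\operatorname{cov}(D,t\mid X)\}^2}{E\operatorname{var}(t\mid X)}.
$$

For Design B, define

$$
D^\circ=D-\frac{E\operatorname{cov}(D,t\mid X)}{E\operatorname{cov}(Y,t\mid X)}\,(Y-\mu),\qquad R^\circ=D^\circ-E(D^\circ\mid X).
$$

The denominator is positive because $t$ increases with $y$, and $R^\circ$ is orthogonal to $\mathcal N$. For integers $j$, let

$$
f_{[j]}=E\{f(Z)e^{2\pi ij\,t(Z)}\},\qquad \delta_j=\max_s\operatorname{dist}(j\beta_s,\mathbb Z).
$$

We write $\asymp$ for two-sided bounds whose positive constants depend only on the true $\theta$ and the $\lambda_s$.

**Theorem 3** *(The efficiency bounds).* Let $k\ge4$ and suppose that Conditions 1–4 hold.

(a) For $\rho\ge1$,

$$
V_A(\rho)-V_{\rm tilt}\;\asymp\;\frac{\|R\|^2}{\rho}+\sum_{j\ge1}\frac{|R_{[j]}|^2}{1+\rho\,\delta_j^2}.
$$

Hence $V_A(\rho)\to V_{\rm tilt}$ as $\rho\to\infty$. For every $\rho>0$, we have $V_A(\rho)<\operatorname{var}(D)$ if and only if $D\notin\mathcal N$.

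(b) For $0<\rho<\infty$,

$$
V_B(\rho)-\operatorname{var}\{E(D^\circ\mid X)\}\;\asymp\;\frac1\rho\Big\{\|R^\circ\|^2+\sum_{j\ge1}\frac{|R^\circ_{[j]}|^2}{\delta_j^2}\Big\}.
$$

Part (a) shows that nonparametric weights do yield efficiency gains when the sources share a mechanism. Part (b) reduces root-$n$ estimation without aligned outcomes to the convergence of one series. The extreme thresholds wrap the score around a circle, and the other $k-2$ thresholds rotate that circle. The average of $\delta_j^{-2}$ over these rotations is finite exactly when $k-2\ge3$.

**Corollary 4** *(Root-$n$ estimation of every parameter requires exactly five sources).* Assume Conditions 1–4. Fix $Q$, $t$, $G$ and the two extreme thresholds, and let the other thresholds vary.

(a) If $k\ge5$, then for each parameter, $V_B(\rho)<\infty$ for almost all thresholds.

(b) If $k=4$, the same holds for each parameter whose gradient is bounded and has bounded variation in $y$, uniformly in $x$. This includes quantiles and the average treatment effect.

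(c) If $k=4$, there is an $f\in L^2(Q)$ such that the mean of $f(Z)$ has $V_B(\rho)=\infty$ for all thresholds satisfying Condition 3.

We now construct the estimator, treating $\alpha$, $L$ and $M$ as known. Let $P_0$ and $p_0$ be the distribution and density of sample 0.

1. From $\lceil n/\log n\rceil$ observations of each sample, compute density estimates $\hat p_s$ with supremum error $O_p(n^{-\alpha/(2\alpha+d)}\log n)$. Standard piecewise-polynomial projection estimators achieve this rate.

2. Put $\omega_n=n^{-\alpha/(2\alpha+d)}\log^2n$. Let $\widehat\Theta$ contain those $\theta\in\Theta$ whose densities are uniformly within $\omega_n$ of $\hat p_0,\dots,\hat p_k$. In Design B, also require the target mean to be $\mu$. Choose any $\hat\theta\in\widehat\Theta$.

3. Among functions $\phi_0,\dots,\phi_k$ bounded by $n^{1/3}$, minimize $\sum_s(n/n_s)\operatorname{var}_{P_{s,\hat\theta}}(\phi_s)$ to within $1/n$, subject to
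$$
\sup_{\theta\in\widehat\Theta}\Big|\sum_{s=0}^kE_{P_{s,\theta}}(\phi_s)-\psi(Q_\theta)\Big|\le\frac1{\sqrt n\log n}. \tag{4}
$$
Call the solution $\hat\phi$ and its objective value $\hat\sigma^2$.

4. Let $\hat\psi$ be the sum over $s$ of the averages of $\hat\phi_s$ over the remaining observations.

We take measurable versions of these choices, and we set $\hat\psi=0$ if no choice exists.

**Theorem 5** *(Efficient estimation).* Suppose that Conditions 1 and 4 hold.

(a) Suppose also that $k\ge4$, that Condition 2 holds, and that $\inf_{j\ge1}j\delta_j>0$. The last requirement holds for almost all thresholds. In Design A, let $\rho\in(0,\infty]$ and $V=V_A(\rho)$, with $V_A(\infty)=V_{\rm tilt}$. In Design B, let $\rho\in(0,\infty)$ and suppose that $V=V_B(\rho)$ is finite. Then $\hat\psi$ is regular and asymptotically linear, and

$$
\sqrt n\{\hat\psi-\psi(Q)\}\xrightarrow{d}N(0,V),\qquad\hat\sigma^2\xrightarrow{p}V.
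$$

(b) In Design A, suppose only that $k\ge2$, $\rho\in(0,\infty]$ and $V_{\rm tilt}>0$. Then $\sqrt n\{\hat\psi-\psi(Q)\}/\hat\sigma\xrightarrow{d}N(0,1)$ and $\hat\sigma^2\le\operatorname{var}(D)+o_p(1)$.

Part (b) is a safeguard. When aligned data are available, a logistic link or rational thresholds do not invalidate the Wald interval. Nor do they make it asymptotically longer than the target-only interval.

## 4 Discussion

Our model does not contain that of LGDL. It exchanges a known formula for each source for an unknown mechanism that all sources share. We have treated one conditional distribution of a scalar continuous outcome. Discrete outcomes, and links of constant curvature such as the logistic, are not covered by the identification and efficiency results.

The results are asymptotic and pointwise, and the constants depend on the link and the thresholds. The exceptional set of thresholds in Corollary 4(a) depends on the parameter. This cannot be avoided, because $\liminf_j\delta_j=0$ for every $\beta$. Finally, Step 3 of the estimator is a convex program with infinitely many constraints. It establishes that the bound is attainable, but we have not studied its computation or finite-sample behavior.

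## Appendix

Throughout, $K=-g''>0$, and $C$ denotes a finite constant that may change between appearances.

### A Proof of Lemma 1

Define $F$ by $g''=F(g')$. Then $(\log K)'=F'(g')$, so $\kappa=F''(g')$. We write $F[\cdots]$ for divided differences and assume that $\kappa$ is increasing. If it is decreasing, the inequalities in (6) are reversed and nothing else changes.

Call $(a,b)$ *balanced* if it satisfies the hypothesis of part (a), and put $T_r=a_r-b_r$. Define

$$
B(a,b)=\int_{a_1}^a\int_{b_1}^bK(u+v)\,dv\,du,\qquad A(a,b)=\partial_aB(a,b)=g'(a+b_1)-g'(a+b).
$$

Then $A>0$ for $b>b_1$. Being balanced is equivalent to $B(a_r,b_s)=B(a_s,b_r)$ for $r,s\in\{2,3,4\}$.

**Step 1: in a balanced configuration, $T$ is constant or strictly monotone.** Let

$$
w_{rs}=\int_0^1g'\{\xi(a_r+b_s)+(1-\xi)(a_s+b_r)\}\,d\xi.
$$

This array is symmetric and strictly decreasing in each index, and $H_r-H_s=w_{rs}(T_r-T_s)$. Summing around a triple $r<s<l$ gives

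$$
(w_{rs}-w_{rl})(T_s-T_r)=(w_{rl}-w_{sl})(T_l-T_s).
$$

Both coefficients are positive, so consecutive increments of $T$ have the same sign.

**Step 2: a strict inequality.** Suppose that $(a,b)$ is balanced and $T$ is nondecreasing. With $A_{rs}=A(a_r,b_s)$, we claim that

$$
\Xi:=\log\frac{A_{23}A_{34}A_{42}}{A_{32}A_{43}A_{24}}>0. \tag{5}
$$

Differentiation gives $\partial_a\log A=F[g'(a+b_1),g'(a+b)]$, and hence

$$
\partial_b\partial_a\log A=-K(a+b)\,\Phi(a,a+b),\qquad\Phi(a,u)=F[g'(a+b_1),g'(u),g'(u)].
$$

A second divided difference is an average of $F''/2$, so $\Phi$ is strictly increasing in both arguments. Let $S=[a_2,a_3]\times[b_3,b_4]$ and $S'=[a_3,a_4]\times[b_2,b_3]$. Integrating the last display over these rectangles gives

$$
\Xi=\int_{S'}K\Phi-\int_SK\Phi.
$$

Moreover, $\int_SK=\int_{S'}K$ because the configuration is balanced.

The image of Lebesgue measure on $S$ under $(a,b)\mapsto a+b$ has the trapezoidal density $\sigma(u)=\min(u-l,\,r-u,\,m)_+$. Here $l=a_2+b_3$, $r=a_3+b_4$, and $m$ is the shorter side of $S$. The corresponding density $\sigma'$ for $S'$ has endpoints $l'=a_3+b_2\ge l$ and $r'=a_4+b_3\ge r$.

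If $\sigma'(u_0)>\sigma(u_0)$, then $u_0$ lies beyond the rising edge of $\sigma$. For $u>u_0$, each of the three terms defining $\sigma'(u)$ then has positive part at least $\sigma(u)$. Thus $\sigma'-\sigma$ is first nonpositive and then nonnegative. Since $\int K(\sigma'-\sigma)=0$, and since $a\le a_3$ on $S$ while $a\ge a_3$ on $S'$,

$$
\int_SK\Phi<\int K(u)\Phi(a_3,u)\sigma(u)\,du\le\int K(u)\Phi(a_3,u)\sigma'(u)\,du<\int_{S'}K\Phi. \tag{6}
$$

This proves (5).

**Step 3: proof of (a).** Exchanging $a$ and $b$ if necessary, assume that $T$ is nondecreasing. Keep $a_1$ and $b$ fixed. For $\xi\in[a_1+b_2-b_1,\,a_2]$, define $a_3(\xi)$ and $a_4(\xi)$ by

$$
B(a_3(\xi),b_2)=B(\xi,b_3),\qquad B(a_4(\xi),b_3)=B(a_3(\xi),b_4).
$$

At the left endpoint, the solution is the balanced configuration $a_r=a_1+b_r-b_1$. At the right endpoint, it is the given configuration. Since $B$ is strictly increasing in each argument, solutions exist in between, are $C^1$, and satisfy $a_1<\xi<a_3(\xi)<a_4(\xi)$.

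Let $f(\xi)=B(\xi,b_4)-B(a_4(\xi),b_2)$. Implicit differentiation gives $f'=A_{24}(1-e^\Xi)$, evaluated at the current configuration. At any zero of $f$, that configuration is balanced and has $T_2\ge T_1$. Steps 1 and 2 then give $f'<0$, so $f$ has at most one zero. Both endpoints are zeros, so they coincide. Hence $T_2=T_1$, and $T$ is constant by Step 1.

**Step 4: proof of (b).** Subtracting constants, assume that $H_1=T_1=0$. Then $H_r=-g'(b_1+b_r)T_r$. The remaining equations become $A_{rs}T_r=A_{sr}T_s$, with $A$ computed at the balanced configuration $a=b$. Going around the cycle $2,3,4$ gives $T_2=e^\Xi T_2$. By (5), $T_2=0$, and all $T_r$ and $H_r$ vanish. ∎

### B Proof of Theorem 2

**Part (a).** We use an elementary fact. Suppose that a continuous function $f$ on $[v_0,v_1]$, with $v_1-v_0\ge2$, satisfies $f(v-\beta_s')-f(v)=d_s$ for $v\in[v_0+1,v_1]$. Suppose also that $0\le\beta_s'\le1$, $\beta_k'=1$ and $d_k=0$. Then $f$ is 1-periodic, and integration over a period shows that every $d_s$ is zero. If some $\beta_s'$ is irrational, $f$ is constant.

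By strict concavity of $g$, the ratio $p_s/p_r$ increases with $y$ exactly when $\beta_s>\beta_r$. Both representations therefore order the sources in the same way.

Fix $x$ and use $v=\tilde t(x,y)$ as the coordinate. Write $t=v+\zeta(v)$ and $h(v)=\log\{\tilde q(y\mid x)/q(y\mid x)\}$. Equality of the source distributions gives constants $c_s$ such that

$$
g\{v+\zeta(v)-\beta_s\}=\tilde g(v-\tilde\beta_s)+h(v)+c_s. \tag{7}
$$

Take $v$ such that $v$ and $v-1$ lie in the range of $\tilde t(x,\cdot)$. Put

$$
a_r=v-\tilde\beta_r+\zeta(v-\tilde\beta_r),\qquad b_r=-\beta_r,\qquad H_r=h(v-\tilde\beta_r)-c_r.
$$

Evaluate (7) for source $s$ at $v-\tilde\beta_r$ and for source $r$ at $v-\tilde\beta_s$, and subtract. The $\tilde g$ terms cancel, leaving $g(a_r+b_s)-g(a_s+b_r)=H_r-H_s$.

Apply Lemma 1(a) to each set of four sources, in reverse order. It shows that $a_r-b_r$, and consequently $H_r$, does not depend on $r$. Thus

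$$
\zeta(v-\tilde\beta_r)-\zeta(v)=\tilde\beta_r-\beta_r,\qquad h(v-\tilde\beta_r)-h(v)=c_r-c_1.
$$

The elementary fact gives $\tilde\beta=\beta$ and shows that $\zeta$ is a constant $\zeta(x)$. Applied to $h(v)-a(x)v$ with $a(x)=c_1-c_k$, it shows that $h$ is affine with slope $a(x)$.

Now (7) with $s=1$ says that $\tilde g(v)-g\{v+\zeta(x)\}$ is affine with slope $-a(x)$. By Condition 1c, this holds on an interval common to all $x$. Hence $K\{v+\zeta(x)\}$, and therefore $\kappa\{v+\zeta(x)\}$, does not depend on $x$ there. By Condition 2, $\zeta(x)$ is constant, and it is zero by the normalization. It follows that $a(x)$ is constant as well.

Finally, $\partial_aE_{Q_a}(Y)=E\operatorname{cov}_{Q_a}(Y,t\mid X)>0$, so the mean determines $a$.

**Part (b).** Let $u_-=\min t$, $u_+=\max t$ and $f_s(u)=g(u-\beta_s)-g(u)$. For $s=2,3$ we have $f_s'>0$. Put $\Psi=f_3\circ f_2^{-1}$. Choose $0<\epsilon\le\min(\beta_2,1-\beta_2)/4$ so small that $[u_--2\epsilon,u_++2\epsilon]\subset[-L,L]$.

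Let $\gamma\ne0$ be smooth and supported in $(u_+-2\epsilon,u_+-\epsilon)$. For small $\xi\neq0$, set $\tilde g=g+\xi\gamma$ on $[u_++\epsilon-1,u_++\epsilon]$. Extend it to the left by

$$
\tilde g(v-1)=\tilde g(v)+\Psi\{\tilde g(v-\beta_2)-\tilde g(v)\},\qquad u_--\epsilon\le v\le u_++\epsilon.
$$

Each step extends the domain by $1-\beta_2$. The function $g$ satisfies the same recursion, and $\tilde g=g$ near the first junction. Hence $\tilde g$ is $C^2$ and tends to $g$ in $C^2$ as $\xi\to0$.

The map $\varphi(v)=f_2^{-1}\{\tilde g(v-\beta_2)-\tilde g(v)\}$ is close to the identity in $C^1$. Define

$$
\tilde t=\varphi^{-1}(t),\qquad h=g(t)-\tilde g(\tilde t),\qquad\tilde q(y\mid x)\propto e^hq(y\mid x).
$$

Then $h+\tilde g(\tilde t-\beta_s)=g(t-\beta_s)$ for $s=1,2,3$. The sources are therefore unchanged, and Condition 1 holds for small $\xi$.

For $v\ge u_+-2\epsilon$, we have $\tilde g(v-\beta_2)=g(v-\beta_2)$, and so $f_2\{\varphi(v)\}=f_2(v)-\xi\gamma(v)$. Hence $h=0$ where $t\ge u_+-\epsilon$, while on the support of $\gamma$,

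$$
h=-\xi\,\gamma(v)\,g'(v-\beta_2)/f_2'(v)+o(\xi).
$$

This is not identically zero, because $g'$ has at most one zero. At any $x$ with $t(x,1)>u_+-\epsilon$, no function $h+a\tilde t$ is therefore constant in $y$. Keep the covariate distribution fixed, and tilt $\tilde q$ along $\tilde t$ by the small amount that restores the mean. The resulting distribution differs from $Q$. ∎

### C Proof of Theorem 3

Use $u=t(x,y)$ as the coordinate in place of $y$, and let $J_x$ be its range. All the relevant $L^2$ norms are equivalent to the Lebesgue norm in $(x,u)$. By Condition 1c, some interval $J=[u_0,u_0+2]$ lies in every $J_x$. For a 1-periodic function $\eta$ with Fourier coefficients $\hat\eta_j$, define

$$
\mathcal D(\eta)=\sum_{j\ne0}\delta_j^2|\hat\eta_j|^2\asymp\sum_s\int_0^1\{\eta(u-\beta_s)-\eta(u)\}^2du.
$$

**Lemma S1.** Let $k\ge4$ and assume Conditions 1–3 and 4a. For a square-integrable direction in (2), put $\varepsilon=\max_s\|e_s\|$. There are $a\in\mathbb R$ and 1-periodic functions $\eta$ and $\zeta$ such that

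$$
\|h+c_1-at-\eta(t)\|+\|\tau-\zeta(t)\|+|b|+\mathcal D(\eta)^{1/2}+\mathcal D(\zeta)^{1/2}\le C\varepsilon.
$$

The number $|a|$ and the $C^\alpha$ norms of $\eta$ and $\zeta$ are at most $C$ times the sum of the $C^\alpha$ norms of $h$, $\tau$ and the $c_s$.

*Proof.* Absorbing $c_1$ into $h$, assume that $c_1=0$. Write $\approx$ for equality up to $C\varepsilon$ in $L^2$.

*Step 1: periodicity on $J$.* For $v\in[u_0+1,u_0+2]$, put $H_r=h(x,v-\beta_r)-c_r(x)$ and $T_r=\tau(x,v-\beta_r)+b_r$. Then

$$
e_s(x,v-\beta_r)-e_r(x,v-\beta_s)=H_r-H_s+g'(v-\beta_r-\beta_s)(T_r-T_s).
$$

Lemma 1(b), applied at the points $v/2-\beta_r$, shows that the right side vanishes for all $r,s$ only when $H$ and $T$ are constant. The coefficients are continuous in $v$, so compactness gives

$$
h(x,v-\beta_s)-h(x,v)\approx c_s(x),\qquad\tau(x,v-\beta_s)-\tau(x,v)\approx-b_s. \tag{8}
$$

Let $a(x)=-c_k(x)$. Choose a smooth function $\chi$ supported in $J$ with $\sum_{j\in\mathbb Z}\chi(u+j)=1$. Let $h^\circ$ and $\tau^\circ$ be the sums of all integer translates, in $u$, of $\chi\{h-a(x)u\}$ and $\chi\tau$.

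By (8) with $s=k$, we have $h\approx a(x)u+h^\circ$ and $\tau\approx\tau^\circ$ for $u\in J$. Substitute these into (8) and integrate over a period. This gives $c_s+a(x)\beta_s\approx0$ and $b\approx0$. It also shows that $h^\circ$ and $\tau^\circ$ are invariant under each shift $\beta_s$, up to $C\varepsilon$.

*Step 2: removing the dependence on $x$.* For $u\in J$, the equation for source 1 reads

$$
a(x)u+h^\circ(x,u)+g'(u)\tau^\circ(x,u)+\gamma(u)\approx0.
$$

Let $a$, $\eta$ and $\zeta$ be the averages over $x$ of $a(x)$, $h^\circ$ and $\tau^\circ$. Mark deviations from these averages with a dagger. Subtracting the average eliminates $\gamma$. Comparing the result at $u$ and $u+1$ gives

$$
\tau^\dagger(x,u)\approx a^\dagger(x)f(u),\qquad f(u)=\frac1{g'(u)-g'(u+1)},\quad u_0\le u<u_0+1.
$$

The function $f$ is not constant, since otherwise $\kappa(u)=\kappa(u+1)$. Its periodic extension is therefore not invariant under an irrational shift. But $\tau^\dagger$ is invariant up to $C\varepsilon$, so $a^\dagger\approx0$. It follows that $\tau^\dagger\approx0$, and then that $h^\dagger\approx0$. The bounds on $\mathcal D(\eta)$ and $\mathcal D(\zeta)$, and the smoothness statement, follow from the construction.

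*Step 3: extension from $J$ to $J_x$.* Put $h_1=h-au-\eta$, $\tau_1=\tau-\zeta$ and $\gamma_1(u)=\gamma(u)+au+\eta(u)+g'(u)\zeta(u)$. By Steps 1 and 2, $h_1\approx0$ and $\tau_1\approx0$ for $u\in J$. On the whole domain,

$$
h_1(x,u)+g'(u-\beta_s)\tau_1(x,u)+\gamma_1(u-\beta_s)\approx0\qquad(s\in[k]). \tag{9}
$$

Fix $x$. Let $\varepsilon_x$ be the sum of the $L^2(J)$ norms of $h_1$ and $\tau_1$ and the $L^2(J_x)$ norms of the left sides of (9). Then $\int\varepsilon_x^2\,dx\le C\varepsilon^2$.

Suppose that $h_1$ and $\tau_1$ are $O(\varepsilon_x)$ in $L^2[v_0,v_1]$, where $J\subset[v_0,v_1]\subset J_x$. By (9), $\gamma_1$ is $O(\varepsilon_x)$ in $L^2[v_0-1,v_1]$. For $u\in(v_1,v_1+\beta_2]\cap J_x$, the equations $s=2,k$ involve $\gamma_1$ only on this interval. They can be solved for $h_1$ and $\tau_1$ with bounded coefficients, because $g''\le-1/M$. For $u\in[v_0-1+\beta_2,v_0)\cap J_x$, use the equations $s=1,2$ instead. A bounded number of such steps covers $J_x$, and integration over $x$ completes the proof. ∎

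**Proof of the theorem.** Consider decompositions $h=e(X)+at+\eta(t)+r$, where $\eta$ is 1-periodic with $\hat\eta_0=0$. We claim that

$$
\mathcal E(h)\asymp\inf\{\|r\|^2+\mathcal D(\eta)\}, \tag{10}
$$

with the infimum taken over all such decompositions. Lemma S1 gives the lower bound on $\mathcal E$. For the upper bound, take $\tau=0$, $b=0$, $\gamma(u)=-au-\eta(u)$ and $c_s=-e-a\beta_s$. Then $e_s=r+\eta(t)-\eta(t-\beta_s)$. This choice also shows that adding an element of $\mathcal N$ to $h$ does not change $\mathcal E(h)$.

We need two further facts. First, $\sum_j|\hat\eta_j|^2\le C\|h-r\|^2$. Indeed, comparing $h-r$ at $u$ and $u+1$ in $J$ bounds $a$, and centering over a period removes $e(X)$. Second, for mean-zero $f\perp\mathcal N$,

$$
\langle f,h\rangle=\langle f,r\rangle+\sum_{j\ne0}\hat\eta_jf_{[j]},\qquad\sum_j|f_{[j]}|^2\le C\|f\|^2. \tag{11}
$$

The inequality is Bessel's inequality, since $t$ has a bounded density on a bounded interval.

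Splitting $h$ along $\mathcal N$ in (3) gives

$$
V_A(\rho)-V_{\rm tilt}=\sup_h\{2\langle R,h\rangle-\|h\|^2-\rho\,\mathcal E(h)\}.
$$

For $\rho\ge1$, take a nearly optimal decomposition in (10). By the first fact, $\|h\|^2+\rho\mathcal E(h)$ is bounded below, up to an arbitrarily small error, by a constant multiple of

$$
\rho\|r\|^2+\sum_{j\ne0}(1+\rho\delta_j^2)|\hat\eta_j|^2.
$$

Conversely, it is bounded above by a constant multiple of this expression when $h$ is the centered version of $\eta(t)+r$. Using (11) and maximizing over $r$ and each $\hat\eta_j$ proves the estimate in (a). Every $\delta_j$ with $j\ge1$ is positive by Condition 3, so dominated convergence gives the limit.

Write $\mathcal E(h)=\langle h,\mathcal Ih\rangle$ for a bounded nonnegative operator $\mathcal I$. Then $V_A(\rho)=\langle D,(1+\rho\mathcal I)^{-1}D\rangle$. The limit just proved holds for every $D$, so $\ker\mathcal I=\mathcal N$. This gives the criterion for strict gain.

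For (b), note that $\langle D,h\rangle=\langle D^\circ,h\rangle$ whenever $\langle Y,h\rangle=0$. Adding a multiple of $t-E(t\mid X)$ to $h$ enforces this constraint without changing $\langle D^\circ,h\rangle$, $E(h\mid X)$ or $\mathcal E(h)$. We may therefore replace $D$ by $D^\circ$ in (3) and drop the constraint. This gives

$$
V_B(\rho)=\operatorname{var}\{E(D^\circ\mid X)\}+\rho^{-1}\sup_h\{2\langle R^\circ,h\rangle-\mathcal E(h)\}.
$$

Equations (10) and (11) complete the proof. ∎

### D Proof of Corollary 4

The function $R^\circ$ does not depend on the interior thresholds. Draw these independently and uniformly from $(0,1)$. For each $j\ge1$, their multiples by $j$ are uniform on the torus of dimension $k-2$. Hence the expectation of $\delta_j^{-p}$ does not depend on $j$, and it is finite when $p<k-2$.

(a) Take $p=2$. By (11), the series in Theorem 3(b) has finite expectation.

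(b) Integration by parts in $y$ gives $|R^\circ_{[j]}|\le C/j$. Taking $p=3/2$ shows that $\sum_j(|R^\circ_{[j]}|^2/\delta_j^2)^{3/4}$ has finite expectation. The series itself is therefore finite almost surely.

(c) Put $d_j=j^{-1/2}/\log(j+1)$, which is square summable. Let $\varphi(u)=2\sum_{j\ge1}d_j\cos(2\pi ju)$ on $[u_0,u_0+1]$, and zero elsewhere. Add the multiple of $1_{[u_0,u_0+1]}-1_{[u_0+1,u_0+2]}$ that makes $\int u\varphi(u)\,du=0$. Then $f=\varphi(t)\,\partial_yt/q$ has mean zero, is orthogonal to $\mathcal N$, and satisfies $f_{[j]}=d_j$. For the mean of $f$, we thus have $R^\circ=f$.

Divide the two-dimensional torus into $m^2$ squares. By the pigeonhole principle, at least $l/m^2-1$ indices $j\in[l]$ have $\delta_j\le1/m$. Since $\delta_j^{-2}\ge\sum_{m\le1/\delta_j}m$, it follows that $\sum_{j\le l}\delta_j^{-2}\ge c\,l\log l$ for some $c>0$ and all large $l$. Summation by parts now gives

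$$
\sum_jd_j^2\delta_j^{-2}\ \ge\ c'\sum_{l\ \mathrm{large}}\frac1{l\log l}=\infty.\qquad∎
$$

### E Proof of Theorem 5

The set of thresholds with $\delta_j<1/j$ has measure at most $(2/j)^{k-2}$. For $k\ge4$, the Borel–Cantelli lemma therefore gives $\inf_jj\delta_j>0$ almost everywhere. This property implies Condition 3.

Define

$$
\nu_1=\frac{\alpha}{\alpha+1}\cdot\frac{2\alpha}{2\alpha+d},\qquad\nu=\nu_1\Big(2-\frac1\alpha\Big).
$$

For $\alpha\ge2d+3$, we have $(2\alpha-1)/(\alpha+1)>\{1+d/(2\alpha)\}^2$. Equivalently, $\nu\alpha/(2\alpha+d)>1/2$. Thus $\nu>1$ and $\omega_n^\nu=o(n^{-1/2}/\log n)$.

**Lemma S2.** Assume the conditions of Theorem 5(a). Let $\tilde\theta\in\Theta$ be such that its source densities, target covariate density and target mean are uniformly within $\omega$ of the true ones. Let $(h,\tau,\gamma,b,c)$ be the differences between the two versions of $(\log q,t,g,\beta,\log m)$. For small $\omega$,

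$$
\Delta:=\|h\|_\infty+\|\tau\|_\infty+|b|\le C\omega^{\nu_1},\qquad\|\log(\tilde p_s/p_s)-e_s\|_\infty\le C\omega^\nu.
$$

*Proof.* By the Arzelà–Ascoli theorem, any sequence with $\omega\to0$ has a subsequence converging in $C^2$. Its limit satisfies Condition 1, so Theorem 2(a) shows that $\Delta\to0$ uniformly as $\omega\to0$. In particular, $b_1=b_k=0$ for small $\omega$.

With $w=t-\beta_s$, Taylor's theorem gives

$$
\log(\tilde p_s/p_s)-e_s=\gamma'(w)(\tau-b_s)+O(\Delta^2).
$$

For each $x$, the function $\gamma+c_s(x)$ is $O(\omega+\Delta)$ on the interval $J_x-\beta_s$, and its $\alpha$th derivative is bounded. The Landau–Kolmogorov inequality gives $|\gamma'|\le C(\omega+\Delta)^{1-1/\alpha}$ there. Consequently,

$$
\|\log(\tilde p_s/p_s)-e_s\|_\infty\le C(\omega+\Delta)^{2-1/\alpha}. \tag{12}
$$

Hence $\max_s\|e_s\|\le C\varepsilon$, where now $\varepsilon=\omega+(\omega+\Delta)^{2-1/\alpha}$.

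Apply Lemma S1. Since $\delta_j\ge c/|j|$ and $\zeta$ is bounded in $C^\alpha$, for every $l\ge1$,

$$
\sum_{j\ne0}|\hat\zeta_j|^2\le C(l^2\varepsilon^2+l^{-2\alpha}).
$$

Optimizing over $l$ gives the bound $C\varepsilon^{2\alpha/(\alpha+1)}$. The same bound holds for $\eta$. Thus $\tau-\hat\zeta_0$ and $h+c_1-at-\hat\eta_0$ are $O(\varepsilon^{\alpha/(\alpha+1)})$ in $L^2$ and bounded in $C^\alpha$. By the Gagliardo–Nirenberg inequality, both are $O(\varepsilon^{\nu_1})$ uniformly.

Since $\tau(x_0,0)=0$, we obtain $\|\tau\|_\infty+|b|\le C\varepsilon^{\nu_1}$. The assumptions on the covariate density and the mean give $E(h\mid X)=O(\omega+\Delta^2)$ and $E(hY)=O(\omega+\Delta^2)$. The first relation shows that

$$
h=a\{t-E(t\mid X)\}+O(\varepsilon^{\nu_1}).
$$

The second then shows that $a=O(\varepsilon^{\nu_1})$, because $E\operatorname{cov}(Y,t\mid X)>0$. Altogether,

$$
\Delta\le C\omega^{\nu_1}+C(\omega+\Delta)^\nu.
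$$

Since $\nu>1$ and $\Delta\to0$, this gives $\Delta\le C\omega^{\nu_1}$. Substitution into (12) proves the second claim. ∎

**Proof of the theorem.** With probability tending to one, the true $\theta$ lies in $\widehat\Theta$, and we work on this event. Write $P_sf=E_{P_s}(f)$ and

$$
\|\phi\|_n^2=\sum_{s=0}^k(n/n_s)\operatorname{var}_{P_s}(\phi_s).
$$

Since $p_{s,\hat\theta}/p_s\to1$ uniformly, the objective in Step 3 equals $\{1+o_p(1)\}\|\phi\|_n^2$, uniformly in $\phi$. In Design A, let $D^*=D$ and $e_0=h$. In Design B, let $D^*=D^\circ$ and $e_0=E(h\mid X)$.

*Step 1: an upper bound on the objective.* Suppose first that $\rho<\infty$. By (3) and the Riesz representation theorem, there is a canonical gradient $\phi^*$ with mean-zero components such that $\|\phi^*\|_n^2\to V$ and

$$
\sum_{s=0}^kP_s(\phi_s^*e_s)=\langle D^*,h\rangle \tag{13}
$$

for every direction.

For $\tilde\theta\in\widehat\Theta$, apply Lemma S2 with $\omega=C\omega_n$. Together with (13), it gives

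$$
\sum_s(\tilde P_s-P_s)\phi_s^*=\langle D^*,h\rangle+O(\omega_n^\nu)=\psi(\tilde Q)-\psi(Q)+O(\omega_n^\nu).
$$

The second equality uses Condition 4b and $\Delta^2=O(\omega_n^\nu)$. In Design B, it also uses $\langle Y-\mu,h\rangle=O(\Delta^2)$, which holds because both means equal $\mu$.

Set $\phi_s^*$ to zero where its absolute value exceeds $n^{1/3}/2$, recenter it, and add $\psi(Q)$ to the component $s=0$. The truncation changes the left side above by $O(\omega_nn^{-1/3})$. The resulting functions therefore satisfy (4) for large $n$, and

$$
\|\hat\phi\|_n^2\le V+o_p(1). \tag{14}
$$

If $\rho=\infty$, use the canonical gradient for an arbitrary finite $\rho'$. This gives (14) with $V_A(\rho')$ in place of $V$. Letting $\rho'\to\infty$ and applying Theorem 3(a) gives (14) itself.

*Step 2: convergence of $\hat\phi$.* Fix a smooth direction, and let $\theta_n$ be the point at distance $n^{-1/2}$ along the corresponding submodel. In Design B, tilt its target by $O(n^{-1/2})$ to restore the mean, which leaves all sampling distributions unchanged. Then

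$$
\psi(Q_{\theta_n})-\psi(Q)=n^{-1/2}\langle D^*,h\rangle+O(n^{-1}),
$$

and $\theta_n\in\widehat\Theta$ with probability tending to one. Compare (4) at $\theta_n$ and at $\theta$. Since $|\hat\phi_s|\le n^{1/3}$, this gives

$$
\sum_s\operatorname{cov}_{P_s}(\hat\phi_s,e_s)=\langle D^*,h\rangle+o_p(1). \tag{15}
$$

Put $\chi_s=(n_s/n)e_s$. By (14) and (15),

$$
\|\hat\phi-\chi\|_n^2\le V-\Big\{2\langle D^*,h\rangle-\sum_s(n_s/n)\operatorname{var}_{P_s}(e_s)\Big\}+o_p(1).
$$

For $\rho<\infty$, choose directions approaching the supremum in (3). The nonrandom part of the right side then tends to zero, and $\chi$ approaches $\phi^*$.

For $\rho=\infty$, use the submodels that tilt the target and change its covariate distribution while leaving the sources fixed. These have $h\in\mathcal N$ and $e_s=0$ for $s\ge1$. Let $h$ approach $\Pi D$, and set $\phi^*=(\Pi D,0,\dots,0)$. In both cases, $\|\hat\phi-\phi^*\|_n=o_p(1)$.

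*Step 3: the limit distribution.* Let $\mathbb P_s$ denote the average over the remaining observations in sample $s$. These are independent of $\hat\phi$ and form a fraction of the sample tending to one. By (4) and the conditional Chebyshev inequality,

$$
\sqrt n\{\hat\psi-\psi(Q)\}=\sqrt n\sum_s(\mathbb P_s-P_s)\hat\phi_s+o_p(1)=\sqrt n\sum_s(\mathbb P_s-P_s)\phi_s^*+o_p(1).
$$

The central limit theorem gives the normal limit, and $\hat\sigma^2\to V$ in probability. Le Cam's third lemma and (13) give regularity. For $\rho=\infty$, the local directions are those in $\mathcal N$, on which $\Pi D$ and $D$ agree. This proves (a).

For (b), the functions $(\psi(Q)+D,0,\dots,0)$, truncated as in Step 1, satisfy (4) by Condition 4b alone. Hence $\hat\sigma^2\le\operatorname{var}(D)+o_p(1)$. Equation (15) remains valid for the submodels that leave the sources fixed, so the Cauchy–Schwarz inequality gives $\hat\sigma^2\ge V_{\rm tilt}-o_p(1)$. Each summand in $\sqrt n\sum_s(\mathbb P_s-P_s)\hat\phi_s$ is $O(n^{-1/6})$. The Lindeberg theorem, applied conditionally on the pilot observations, completes the proof. ∎

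### F Verification of Condition 2 for the probit link

The condition is unaffected by affine changes of the argument, so let $G$ be the standard normal distribution function. Define

$$
I_j(u)=\int_0^\infty y^je^{uy-y^2/2}\,dy,\qquad r_j=I_{j+1}/I_j.
$$

Then $I_j'=I_{j+1}$, $g'=1/I_0$ and $g''=-I_1/I_0^2<0$. Using $g''=-g'(u+g')$ and differentiating twice with respect to $g'$ gives

$$
\kappa=-2+I_2I_0^3/I_1^3.
$$

Integration by parts gives $I_{j+1}=uI_j+jI_{j-1}$, so $r_{j-1}=j/(r_j-u)$ for $j\ge1$. Therefore

$$
\{\log(\kappa+2)\}'=r_2+3r_0-3r_1=3\Big(\frac1{r_1-u}+\frac1{r_3-u}-\frac2{r_2-u}\Big). \tag{16}
$$

The same recurrence gives $(e^{-u^2/2}I_j')'=(j+1)e^{-u^2/2}I_j$. By the Dirichlet principle,

$$
e^{-u^2/2}r_j(u)=\min_{f(u)=1}\int_{-\infty}^u\{f'(v)^2+(j+1)f(v)^2\}\,e^{-v^2/2}\,dv,
$$

where $f$ ranges over bounded $C^1$ functions with bounded derivative. The minimum is attained at $I_j/I_j(u)$.

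A minimum of affine functions of $j$ is concave in $j$, so $r_1+r_3\le2r_2$. Also, $r_1<r_3$ by the Cauchy–Schwarz inequality. Since $r\mapsto1/(r-u)$ is decreasing and strictly convex for $r>u$, the right side of (16) is positive. Hence $\kappa$ is strictly increasing on $\mathbb R$. ∎
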